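# Null Controllability and Minimal Time for Port-Hamiltonian Systems on an Interval with Measurable Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closure relation turns a lossless first-order port-Hamiltonian system on an interval into a hyperbolic–parabolic system. We assume an invertible leading matrix and some regularity of the energy density, for which Lipschitz continuity suffices. The control either fully actuates one end or acts on all equations in a subinterval. We prove null and approximate controllability for every bounded, measurable, uniformly positive resistance, in a time independent of the resistance. If the hyperbolic part is Lipschitz with constant multiplicities, we determine the minimal null control time. Finally, a boundary configuration makes the lossless system approximately controllable for all coefficients if and only if it makes all closed systems null controllable.

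## I. Introduction

Heat conduction, thermoelasticity and viscous flow can be modelled by terminating a port of a lossless system with a resistance $R$. Generation and stability under such closure relations were studied in [2], [3]. Glück, Hastir, Jacob and Wagener [1] asked whether approximate controllability is inherited as well. They gave counterexamples, and a positive result for a vanishing diagonal block when $R$ is built into the lossless system. Boundary control and other notions of controllability were left open.

We treat these questions for first-order port-Hamiltonian systems on an interval. The diagonal block is then a differential operator, and the closed system couples transport and diffusion, both inside the interval and at its ends.

The two extreme cases are well studied. For hyperbolic systems, Jacob and Kaiser [4] proved exact controllability of well-posed port-Hamiltonian systems with full boundary control, and Hu and Olive [5] found the minimal time for exact one-sided control. Scalar parabolic equations with measurable coefficients were treated by Alessandrini and Escauriaza [6] and by Martin, Rosier and Rouchon [7]. Results on the mixed case include thermoelastic systems with constant or smooth coefficients [8]–[10]. The closest work is that of Beauchard, Koenig and Le Balc'h [11], continued in [12]. It gives the minimal time for parabolic–transport systems with constant coefficients on the circle, by Fourier analysis. We know of no general result allowing variable coefficients and coupled boundary conditions.

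Our first main result, Theorem III.1, allows both. Suppose that the leading matrix is invertible, that the energy density satisfies condition (H) below, and that one end or one subinterval is fully actuated. Then the closed system is null controllable for every measurable resistance. Under a further condition (H′), the minimal time is given by a formula in which $R$ does not occur.

Our second main result, Theorem VI.1, shows that a fully actuated end is necessary if boundary controllability is to hold for all coefficients. In this structural sense, controllability with and without dissipation are equivalent.

The central step is a backward estimate, which bounds an early state by a late state and the output. It makes the compactness–uniqueness argument of [13] available although the system is irreversible; see Olive [14] for a recent version of that argument for null controllability. We also borrow the splitting into hyperbolic and parabolic parts [9], [11], high-frequency decoupling [15], the Cauchy problem in the space variable [7], the iteration of interpolation inequalities [16], and sidewise energy estimates [17].

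Section II fixes the setting and Section III states the first theorem. Sections IV and V prove it. Section VI contains the equivalence, Section VII gives examples, and Section VIII concludes. Auxiliary hyperbolic estimates are proved in the appendix.

## II. Setting

Let $n=n_1+m$ with $m\ge1$, and let
$$P_1=\begin{bmatrix}F&G\\G^*&0\end{bmatrix}\in\mathbb C^{n\times n}$$
be Hermitian and invertible, with lower right block of size $m\times m$. Let $P_0\in L^\infty(0,1;\mathbb C^{n\times n})$ be skew-Hermitian with vanishing lower right block. The energy density $\mathcal H(\xi)\in\mathbb C^{n_1\times n_1}$ and the resistance $R(\xi)\in\mathbb C^{m\times m}$ are measurable, Hermitian, bounded and uniformly positive definite.

The lossless system is
$$\partial_t\binom{x_1}{x_2}=P_1\partial_\xi e+P_0e,\qquad e=\binom{\mathcal Hx_1}{x_2}.\tag{1}$$
The closure relation $e_2=Rf_2$, where $f_2$ is the second block of the right-hand side, gives the *closed system*
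$$\binom{\partial_tx}{R^{-1}e_2}=P_1\partial_\xi e+P_0e,\qquad e=\binom{e_1}{e_2},\quad e_1=\mathcal Hx.\tag{2}$$
Its state space is $X=L^2(0,1;\mathbb C^{n_1})$ with $\|x\|^2=\int\langle\mathcal Hx,x\rangle$.

**Boundary ports.** Put $\gamma e=(e(0),e(1))$ and
$$[\gamma e,\gamma e]=\langle P_1e(1),e(1)\rangle-\langle P_1e(0),e(0)\rangle .$$
Let $\mathcal B\subset\mathbb C^n\times\mathbb C^n$ be a subspace of dimension $n+r$. Let $W_B,W_C:\mathcal B\to\mathbb C^r$ be linear with
$$[\beta,\beta]=|W_B\beta|^2-|W_C\beta|^2,\qquad\beta\in\mathcal B.\tag{3}$$
We impose $\gamma e\in\mathcal B$, with input $u=W_B\gamma e$ and output $y=W_C\gamma e$.

The space $\mathcal N=\ker W_B\cap\ker W_C$ is $[\cdot,\cdot]$-orthogonal to $\mathcal B$ and has dimension at least $n-r$. Hence it is the orthogonal companion of $\mathcal B$, and $(W_B,W_C)$ is onto.

A solution of (2) is *classical* if $x\in C^1([0,T];X)$ and $e\in C([0,T];H^1)$. It then satisfies
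$$\frac{d}{dt}\|x\|^2+2\int_0^1\langle R^{-1}e_2,e_2\rangle\,d\xi=|u|^2-|y|^2.\tag{4}$$
For $|\zeta|\le1$, let $A_\zeta$ be the operator of (2) with $\gamma e\in\mathcal W_\zeta:=\ker(W_B-\zeta W_C)$.

**Lemma II.1.** *$A_\zeta$ generates a contraction semigroup and has compact resolvent.*

*Proof.* By (4), $A_\zeta$ is dissipative. The equation $(1-A_\zeta)x=f$ is a linear differential system of size $n$ with $n$ boundary conditions. Its homogeneous version has only the zero solution, by dissipativity. So it is uniquely solvable, with $\|e\|_{H^1}\le c\|f\|$. ∎

The same argument applies to (1). By (4), solutions extend to all initial states in $X$ and all inputs in $L^2$. We consider two types of control.

- **(B)** The end $\xi=0$ is *fully actuated*: $\mathbb C^n\times\{0\}\subset\mathcal B$, or equivalently $\mathcal N\subset\{0\}\times\mathbb C^n$. We put $a=b=0$.
- **(D)** We have $r=0$, and $\mathbb 1_{(a,b)}u$ is added to the equation for $\partial_tx$. Here $u\in L^2(0,T;X)$ and $0<a<b<1$.

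Case (B) says that the uncontrolled boundary conditions involve only $e(1)$. It includes full boundary control, $r=n$. Case (D) has a bounded control operator, as in [1].

**Definition II.2.** A system is *null controllable in time $T$* if every state can be steered to zero at time $T$ by an $L^2$ input. It is *approximately controllable in time $T$* if the states reached from zero at time $T$ are dense. It is *approximately controllable* if their union over all $T$ is dense.

The dual system arises on replacing $(P_1,P_0,W_B,W_C)$ by $(-P_1,P_0^*,W_C,W_B)$, as integration by parts shows. It belongs to the same class.

Let $S(t)=e^{tA_0}$. Let $\Psi_Tx_0$ be the output of $S(\cdot)x_0$ on $(0,T)$, namely $y$ for boundary control and $\mathbb 1_{(a,b)}x$ in case (D). The map $\Psi_T$ is bounded into $L^2$. By [18, Thm. 11.2.1], the dual system is null controllable in time $T$ if and only if
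$$\|S(T)x_0\|\lesssim\|\Psi_Tx_0\|,\qquad x_0\in X,\tag{5}$$
and approximately controllable in time $T$ if and only if $\Psi_T$ is injective. Constants in $\lesssim$ may depend on the coefficients and on fixed times.

## III. The main result

Since $P_1$ is invertible, $G$ is injective. Let the columns of $E$ be an orthonormal basis of $\ker G^*$, which has dimension $k=n_1-m$. Put
$$\Sigma=E^*FE,\qquad M=E^*\mathcal H^{-1}E .$$
We will see that $\Sigma$ is invertible. The lossless system $M\partial_th=\Sigma\partial_\xi h$, which we call the *core*, describes the waves that survive the closure. We assume:

**(H)** $M$ has bounded variation, and $M^{-1}E^*\mathcal H^{-1}G$ is Lipschitz.

This holds if $\mathcal H$ is Lipschitz. It also holds if $\mathcal H$ leaves $\ker G^*$ invariant and has bounded variation on it. For $k=0$ it is void.

The matrix $\Sigma^{-1}M(\xi)$ is diagonalizable with real nonzero eigenvalues. Let $\sigma_\pm(\xi)\ge0$ be the smallest numbers such that they lie in $[-\sigma_-,\sigma_+]$, and put
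$$T_1=\int_{[0,1]\setminus[a,b]}(\sigma_++\sigma_-)\,d\xi .$$
For the minimal time we assume in addition:

**(H′)** $M$ is Lipschitz, and the number of distinct eigenvalues of $\Sigma^{-1}M(\xi)$ is constant.

The distinct eigenvalues $\sigma_i(\xi)$ and their spectral projections $\Pi_i(\xi)$ are then Lipschitz. The $i$-characteristics are the curves $t+\int_0^\xi\sigma_i=\text{const}$. The one through $(t,\iota)$, $\iota\in\{0,1\}$, meets $[a,b]$ at time $t+\tau_{i,\iota}$, where
$$\tau_{i,0}=-\int_0^a\sigma_i,\qquad\tau_{i,1}=\int_b^1\sigma_i .$$

For a subspace $\mathcal L\subset\mathbb C^n\times\mathbb C^n$, let $\mathcal L_c$ consist of all $v=(v_0,v_1)\in\mathbb C^k\times\mathbb C^k$ such that $((Ev_0,w_0),(Ev_1,w_1))\in\mathcal L$ for some $w_0,w_1$. Put
$$[v,v]_c=\langle\Sigma v_1,v_1\rangle-\langle\Sigma v_0,v_0\rangle,\qquad\mathcal T(v)=\{\tau_{i,\iota}:\Pi_i(\iota)v_\iota\ne0\}.$$

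Let $0\neq v\in\mathcal N_c$. Then $[v,v]_c=0$, while each nonzero component $\Pi_i(\iota)v_\iota$ contributes a term with the sign of $\tau_{i,\iota}\neq0$. So $\mathcal T(v)$ has a smallest positive element $\tau^+(v)$ and a largest negative element $\tau^-(v)$. Define
$$T_c=\max\Big\{\max_{i,\iota}|\tau_{i,\iota}|,\ \max_{0\ne v\in\mathcal N_c}\big(\tau^+(v)-\tau^-(v)\big)\Big\},$$
where empty maxima are zero.

**Theorem III.1.** *Assume (H), and let the control be of type (B) or (D). For every resistance $R$ the following hold.*

1. *The closed system is null controllable and approximately controllable in every time $T>T_1$.*
2. *Under (H′), both properties hold for every $T>T_c$, and null controllability fails for every $T<T_c$.*

Neither time depends on $R$ or $P_0$. Both are unchanged on passing to the dual system, so it suffices to study (5) and the injectivity of $\Psi_T$.

**Remark III.2.**

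- In case (B), $e(t,0)$ is a linear function of $(u,y)$. Thus all boundary values at the actuated end are square integrable along controlled trajectories. The lower bound refers to the finite-energy inputs defined by (3).
- For $P_0=0$, invertibility of $P_1$ is necessary for approximate controllability of (1). A kernel vector times a test function supported away from the control would give an unobservable stationary state.
- The theorem remains true if $P_0$ is not skew-Hermitian. After multiplying the solution by $e^{-ct}$ with $c$ large, (4) holds with "$\le$" and without the factor $2$, which is all the proof uses.

## IV. A backward estimate

We first separate the variables. Put
$$Z=(I-EM^{-1}E^*\mathcal H^{-1})\,G(G^*G)^{-1}.$$
By (H), $Z$ is Lipschitz. Moreover $G^*Z=I$ and $E^*\mathcal H^{-1}Z=0$. Define $z=(h,p,q)$ by
$$e_1=Eh+Zp,\qquad e_2=q-Z^*FEh-\tfrac12Z^*FZp .$$
This is an invertible Lipschitz substitution $e=\Theta z$, and
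$$\langle P_1e,e\rangle=\langle\Sigma h,h\rangle+2\operatorname{Re}\langle q,p\rangle .$$
In particular $\Sigma$ is invertible. Multiplying (2) by $\Theta^*$ gives
$$\begin{aligned}M\partial_th&=\Sigma\partial_\xi h+V_{11}h+V_{12}p+V_{13}q,\\ N\partial_tp&=\partial_\xi q+V_2z,\\ R^{-1}q&=\partial_\xi p+V_{31}h+V_{32}p,\end{aligned}\tag{6}$$
with bounded matrices $V$ and uniformly positive $N=Z^*\mathcal H^{-1}Z$. We identify $x$ with $(h,p)$.

Write $\mathbf h,\mathbf p,\mathbf q$ for the pairs of boundary values, and put $\{\mathbf q,\mathbf p\}=\langle q(1),p(1)\rangle-\langle q(0),p(0)\rangle$. Then
$$[\gamma e,\gamma e]=[\mathbf h,\mathbf h]_c+2\operatorname{Re}\{\mathbf q,\mathbf p\},\tag{7}$$
and $\mathcal L_c=\{\mathbf h:(\mathbf h,0,\mathbf q)\in\mathcal L\text{ for some }\mathbf q\}$.

**Lemma IV.1.** *Suppose $[\cdot,\cdot]\le0$ on a subspace $\mathcal L$. There is a linear map $L$ such that, on $\mathcal L$,*
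$$\mathbf h-L\mathbf p\in\mathcal L_c,\qquad|\{\mathbf q,\mathbf p\}|\lesssim|\mathbf p|\,(|\mathbf h|+|\mathbf p|).$$

*Proof.* For the first claim, subtract an element of $\mathcal L$ that has the same $\mathbf p$ and depends linearly on $\mathbf p$. For the second, choose $(\mathbf h,\mathbf p,\tilde{\mathbf q})\in\mathcal L$ with $|\tilde{\mathbf q}|\lesssim|\mathbf h|+|\mathbf p|$. The difference $(0,0,\mathbf q-\tilde{\mathbf q})$ is a null vector of a semidefinite form, hence orthogonal to $\mathcal L$. Thus $\{\mathbf q,\mathbf p\}=\{\tilde{\mathbf q},\mathbf p\}$. ∎

Let $Cx=W_C\gamma e$ in case (B), and $Cx=\mathbb 1_{(a,b)}x$ in case (D). Throughout, $s=-\operatorname{Re}\lambda$.

**Lemma IV.2.** *Let $|\zeta|=1$ and $A=A_\zeta$. There is $s_0>0$ with the following properties.*

1. *$(\lambda-A)^{-1}$ exists and is uniformly bounded for $|\operatorname{Im}\lambda|\ge s\ge s_0$.*
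2. *On $\{s>s_0,\ |\operatorname{Im}\lambda|<3s\}$ there are holomorphic operator functions $\Lambda_1,\Lambda_2$ with*
$$\Lambda_1(\lambda)(\lambda-A)+\Lambda_2(\lambda)C=I\ \text{ on }\mathcal D(A),\qquad\|\Lambda_i(\lambda)\|\lesssim e^{c|\lambda|^{1/2}} .$$

*Proof.* Put $\mu=|\lambda|$ and $f=(\lambda-A)x$. Then $z$ solves (6) with $\partial_t$ replaced by $\lambda$, and with sources $f_1,f_2$ of norm $\lesssim\|f\|$ in the first two equations.

1) Let $\mathcal E=s\|h\|^2+|\mathbf h|^2+\mu\|p\|^2+\|q\|^2$. The third equation gives
$$|\mathbf p|^2\lesssim\|p\|\,\|p\|_{H^1}\lesssim s^{-1/2}\mathcal E .$$
The form $[\cdot,\cdot]_c$ vanishes on $(\mathcal W_\zeta)_c$. So Lemmas IV.1 and A.1(3) yield
$$s\|h\|^2+|\mathbf h|^2\lesssim s^{-1/2}\mathcal E+\|f\|^2 .$$
Testing the second equation with $p$ in $L^2$, we get
$$\lambda\langle Np,p\rangle+\langle q,R^{-1}q\rangle=\{\mathbf q,\mathbf p\}+\langle q,V_{31}h+V_{32}p\rangle+\langle V_2z+f_2,p\rangle .$$
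As $|\arg\lambda|\le3\pi/4$, the modulus of the left side is $\gtrsim\mu\|p\|^2+\|q\|^2$. By Lemma IV.1, the right side is $\lesssim s^{-1/4}\mathcal E+\|f\|^2$. Hence $\mathcal E\lesssim\|f\|^2$ for large $s_0$. Since $A$ has compact resolvent, the claim follows.

2) We solve for $(p,q)$ from Cauchy data and for $h$ from boundary conditions. The first problem grows at rate $\mu^{1/2}$, and the second decays at the larger rate $s$.

Apply Lemma IV.1 to $\mathcal N$. Choose a point $\xi_0$ and a $k$-dimensional space $\mathcal V\supset\mathcal N_c$ on which $[\cdot,\cdot]_c\ge0$, as follows.

- In case (D), take $\xi_0\in(a,b)$ and any maximal nonnegative $\mathcal V\supset\mathcal N_c$.
- In case (B), take $\xi_0=0$ and $\mathcal V=\mathcal V_0\times\mathcal V_1$, with $\mathcal V_0$ maximal nonpositive and $\mathcal V_1$ maximal nonnegative for $\Sigma$. Here we choose $L$ of the form $L\mathbf p=(0,L_1p(1))$.

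Consider the differential equations with the $n$ conditions
$$(p,q)(\xi_0)=\alpha,\qquad\mathbf h-L\mathbf p-\beta\in\mathcal V,\tag{8}$$
and put $D=\mu^{1/2}|\alpha|+|\beta|+\|f\|$.

Let $\varphi$ vanish at $\xi_0$, be affine on each side of it, and equal $1$ at each end other than $\xi_0$. A tilde denotes multiplication by $e^{-\kappa\mu^{1/2}\varphi}$. The second condition in (8) is preserved by this multiplication.

The vector $w=(\mu^{1/2}p,q)$ satisfies $|w'|\lesssim\mu^{1/2}(|w|+|h|)+|f|$. For a fixed large $\kappa$, Gronwall's inequality gives
$$|\tilde w(\xi)|\lesssim D+\mu^{1/2}\int_0^1e^{-\mu^{1/2}|\xi-\eta|}\,|\tilde h(\eta)|\,d\eta .$$
Thus $\|\tilde q\|+\|\tilde p\|_\infty\lesssim\|\tilde h\|+D$. Consequently
$$\|\lambda M\tilde h-\Sigma\tilde h'\|\lesssim\mu^{1/2}\|\tilde h\|+D .$$
Since $\mu\le4s$, Lemma A.1(3) gives $s\|\tilde h\|^2\lesssim\|\tilde h\|^2+D^2$. For large $s_0$ we conclude that $\|z\|\lesssim e^{\kappa\mu^{1/2}}D$. Problem (8) is therefore uniquely solvable, and its solution depends holomorphically on $\lambda$.

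It remains to express the data in (8) through $f$ and $Cx$ when $x\in\mathcal D(A)$.

In case (B), $\alpha$ and $\beta$ modulo $\mathcal V$ are linear functions of $\gamma e\in\mathcal W_\zeta$ that vanish on $\mathcal N$. So they are linear functions of $Cx$.

In case (D) we take $\beta=0$. A stationary solution of (6) with $h=p=0$ on $(a,b)$ vanishes, by the third equation. Stationary solutions form a finite-dimensional space, so variation of constants gives $|z(\xi_0)|\lesssim\|Cx\|+\|CAx\|$. Hence $\alpha$ is a fixed bounded linear function of $(Cx,\lambda Cx-Cf)$. ∎

The next result is abstract. We use the Gearhart–Prüss theorem [19] in the following form. Suppose that the resolvent of a generator on a Hilbert space exists and is bounded on the line $\operatorname{Re}\lambda=-s_1$. Then the space splits into closed invariant subspaces $X_s\oplus X_g$, such that the semigroup has growth bound less than $-s_1$ on $X_s$ and extends to a group on $X_g$.

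**Proposition IV.3.** *Let $A$ generate a contraction semigroup on a Hilbert space and have compact resolvent. Let $C$ be $A$-bounded, and assume the two conclusions of Lemma IV.2. If $0<\varepsilon<T'<T$ and $x(t)=e^{tA}x_0$ with $x_0\in\mathcal D(A)$, then*
$$\|x(\varepsilon)\|\lesssim\|x(T')\|+\|Cx\|_{L^2(0,T)} .$$

*Proof.* Choose $s_1>s_0$ such that the line $s=s_1$ contains no eigenvalue, and split the space as above. Let $A_s$ be the part of $A$ in $X_s$. Its resolvent is bounded on
$$\Omega=\mathbb C\setminus\{s\ge s_1,\ |\operatorname{Im}\lambda|\le s\}.$$
Fix $s_2\in(s_0,s_1)$, and let $\Gamma\subset\Omega$ be the boundary of $\{s\ge s_2,\ |\operatorname{Im}\lambda|\le2s\}$, oriented upwards. Deforming the Laplace inversion contour, first on $\mathcal D(A_s^2)$, gives
$$e^{tA_s}=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\lambda-A_s)^{-1}d\lambda,\qquad t>0.\tag{9}$$
In particular $A_se^{tA_s}$ is bounded.

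For $v\in\mathcal D(A_s)$ put
$$Y(v)=\sup_{t\ge0}\|Ce^{tA}v\|,\qquad\eta(\lambda)=C(\lambda-A_s)^{-1}v .$$
The function $\eta(\lambda)/(\lambda+2s_1)$ is $O(\|v\|)$ on $\Omega$, and $O(Y(v))$ on the line $\operatorname{Re}\lambda=1$.

The harmonic measure of this line in $\Omega\cap\{\operatorname{Re}\lambda<1\}$ is at least some $\theta\in(0,1)$ on $\Gamma$. This is clear on bounded parts of $\Gamma$. On the rest, it follows by comparison with the sectors $\pi/2<\pm\arg(\lambda-1)<3\pi/4$. The two-constants theorem gives
$$\|\eta(\lambda)\|\lesssim|\lambda|\,Y(v)^\theta\|v\|^{1-\theta},\qquad\lambda\in\Gamma .$$

On $\Gamma$ we have $(\lambda-A_s)^{-1}v=\Lambda_1v+\Lambda_2\eta$. By Cauchy's theorem, the first term does not contribute to (9). Hence
$$\|e^{tA}v\|\le ce^{c/t}\,Y(v)^\theta\|v\|^{1-\theta},\qquad t>0,$$
with $c$ independent of $t$. Put $t_j=\varepsilon/(2j+2)$ and $m_j=\|e^{t_jA}v\|$. Applying the last inequality to $e^{t_{j+1}A}v$ gives
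$$m_j\le ce^{2c(j+2)^2/\varepsilon}\,Y(v)^\theta m_{j+1}^{1-\theta}.$$
The $m_j$ are bounded and $\sum(1-\theta)^j(j+2)^2<\infty$. Iteration therefore yields
$$\|e^{\varepsilon A/2}v\|\lesssim Y(v).\tag{10}$$

Now write $x_0=x_s+x_g$, and let $K$ be the right-hand side of the asserted estimate. The group property gives $\|x_g\|\lesssim K$.

Put $\delta=T-T'$ and $Q=\int_0^\delta e^{tA}dt$, so that $CQ$ is bounded. Treating $t\le T'$ and $t\ge T'$ separately, we find $\sup_t\|CQx(t)\|\lesssim K$. Thus $Y(Qx_s)\lesssim K$. Finally,
$$e^{\varepsilon A}x_s=(e^{\delta A_s}-I)^{-1}A_se^{\varepsilon A_s/2}\;e^{\varepsilon A/2}Qx_s ,$$
and (10) completes the proof. ∎

**Lemma IV.4.** *Under the assumptions of Theorem III.1, for $0<\varepsilon<T'<T$,*
$$\|S(\varepsilon)x_0\|\lesssim\|S(T')x_0\|+\|\Psi_Tx_0\|,\qquad x_0\in X.\tag{11}$$

*Proof.* In case (D), $A_0=A_1$, so Proposition IV.3 applies directly.

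In case (B), the elements of $\mathcal B$ with $\mathbf h=\mathbf p=0$ satisfy $|u|=|y|$. Their pairs $(y,u)$ form the graph of an isometry on a subspace of $\mathbb C^r$. Choose $\zeta$ with $|\zeta|=1$ that is not one of its eigenvalues. Then, on $\mathcal B$,
$$|u|+|y|\lesssim|u-\zeta y|+|\mathbf h|+|\mathbf p| .$$

For a classical solution on $[0,T]$, put $\mathcal E=\sup_t\|x(t)\|^2+\int_0^T\|q\|^2dt$. By (4), with norms in $L^2(0,T)$,
$$\mathcal E\lesssim\|x(0)\|^2+\|u-\zeta y\|\,(\|u\|+\|y\|).$$
Lemma A.1(1) and the third equation of (6) give $\|\mathbf h\|^2+\|\mathbf p\|^2\lesssim\mathcal E$. Combining these estimates,
$$\mathcal E+\|y\|^2\lesssim\|x(0)\|^2+\|u-\zeta y\|^2 .$$

Apply this to $S(t)x_0-e^{tA_\zeta}x_0'$, where $x_0\in\mathcal D(A_0)$ and $x_0'\in\mathcal D(A_\zeta)$. The two states and the two outputs differ by $O(\|\Psi_Tx_0\|+\|x_0-x_0'\|)$. Use Proposition IV.3 for $A_\zeta$ and let $x_0'\to x_0$. Density gives (11). ∎

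## V. Proof of the main result

We use the div–curl lemma [20] in this form. Let $\phi_j,\psi_j,\tilde\phi_j,\tilde\psi_j\rightharpoonup0$ in $L^2$ of a rectangle, and let $\partial_t\phi_j-\partial_\xi\psi_j$ and $\partial_t\tilde\phi_j-\partial_\xi\tilde\psi_j$ be bounded in $L^2$. Then $\phi_j\tilde\psi_j^*-\psi_j\tilde\phi_j^*\to0$ in the sense of distributions.

**Lemma V.1.** *Let $x_j$ be classical solutions for $A_0$ with $x_j(0)\rightharpoonup0$, and let $T>0$. Then:*

- *$h_j$ is bounded in $L^\infty(0,1;L^2(0,T))$;*
- *$p_j\to0$ in $L^2(0,T;C[0,1])$;*
- *$q_j\to0$ in $L^1(0,T;L^2)$, and in $L^2(\delta,T;L^2)$ for every $\delta>0$.*

*Proof.* By (4) and (6), the map from $x(0)$ to $(z,\partial_\xi p)\in L^2((0,T)\times(0,1))$ is bounded. So these sequences are weakly null. Lemma A.1(1) gives the first claim.

For each $t$ we have $p_j(t)\rightharpoonup0$ in $L^2$. Hence $p_j\to0$ in $L^2(0,T;H^{-1})$, by dominated convergence. The inequality $\|p\|_\infty\le\delta\|p\|_{H^1}+c_\delta\|p\|_{H^{-1}}$ gives the second claim.

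Apply the div–curl lemma to the first two equations of (6). It gives $Mh_jq_j^*-\Sigma h_j(Np_j)^*\to0$ in distributions, and hence $Mh_jq_j^*\to0$. Let $0\le\phi\in C_c^\infty(0,\infty)$. By the first claim, $\int\phi\,Mh_jq_j^*\,dt$ is bounded in $L^2(0,1)$, so it is weakly null there. We may therefore test it against bounded measurable coefficients, and obtain
$$\iint\phi\,\langle V_{31}h_j,q_j\rangle\to0 .$$
The last two equations of (6) give
$$\begin{aligned}\iint\phi\langle R^{-1}q_j,q_j\rangle={}&\operatorname{Re}\int\phi\{\mathbf q_j,\mathbf p_j\}+\frac12\iint\phi'\langle Np_j,p_j\rangle\\&+\operatorname{Re}\iint\phi\big(\langle V_2z_j,p_j\rangle+\langle V_{31}h_j+V_{32}p_j,q_j\rangle\big).\end{aligned}$$
All terms on the right tend to zero, the first by Lemma IV.1. Finally, $\|q_j\|_{L^1(0,\delta;L^2)}\lesssim\delta^{1/2}$. ∎

Thus $h_j$ solves
$$M\partial_th=\Sigma\partial_\xi h+V_{11}h+g\tag{12}$$
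with sources $g_j$ tending to zero.

*Proof of Theorem III.1.* Let $T_0=T_1$ in part 1, and $T_0=T_c$ in part 2.

**Step 1. If $T>T_0$, $x_j^0\rightharpoonup0$ and $\Psi_Tx_j^0\to0$, then $S(T)x_j^0\to0$.**

By density we may assume that the solutions are classical. Choose an open interval $I$ with closure in $(0,T)$ and $|I|>T_0$. We have
$$h_j(\cdot,\xi)\to0\ \text{ in }L^2(I)\ \text{ for }\xi\in[a,b],\qquad\operatorname{dist}(\mathbf h_j,\mathcal N_c)\to0\ \text{ in }L^2(I).\tag{13}$$
The first statement is immediate in case (B). In case (D) it follows from Lemma A.1(2), averaged over nearby starting points in $(a,b)$. The second follows from $\operatorname{dist}(\gamma e_j,\mathcal N)\to0$, from $\mathbf p_j\to0$ and from Lemma IV.1.

Suppose $|I|>T_1$. Apply Lemma A.1(2) to the right of $b$ and to the left of $a$. We obtain an interval $J\subset I$ such that $h_j\to0$ in $L^2(J\times(0,1))$.

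Suppose instead that (H′) holds and $|I|>T_c$. Fix $t\in I$. By Lemma A.2, $\Pi_i(\iota)h_j(\cdot,\iota)\to0$ in $L^2$ near $t$ whenever $t+\tau_{i,\iota}\in I$. These components are jointly injective on $\mathcal N_c$, because a nonzero $v$ annihilated by all of them would have $\tau^+(v)-\tau^-(v)\ge|I|$. Hence (13) gives $\mathbf h_j\to0$ in $L^2_{\rm loc}(I)$.

Since $|I|>|\tau_{i,\iota}|$, each characteristic through a point of $I\times[0,1]$ meets $[a,b]\cup\{0,1\}$ at a time in $I$. Lemma A.2 and dominated convergence give $h_j\to0$ in $L^2(J\times(0,1))$ for every compact $J\subset I$.

In both cases $x_j\to0$ in $L^2(J;X)$. Contractivity gives $x_j(T)\to0$.

**Step 2. Compactness and uniqueness.**

Let $T_0+\varepsilon<T'<T$. Suppose that $S(T')x_j^0$ is bounded and $\Psi_Tx_j^0\to0$. By (11), a subsequence of $S(\varepsilon)x_j^0$ converges weakly to some $x_\infty\in\ker\Psi_{T-\varepsilon}$. Step 1, applied to $S(\varepsilon)x_j^0-x_\infty$, gives
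$$S(T')x_j^0\to S(T'-\varepsilon)x_\infty\quad\text{in norm}.\tag{14}$$

In particular, bounded subsets of $S(T')\ker\Psi_T$ are relatively compact. Also $S(T')$ is injective on $\ker\Psi_T$, because (11) holds for every small $\varepsilon$. So $\ker\Psi_T$ is finite-dimensional for all $T>T_0$.

These kernels decrease with $T$. Hence there are $T_0<t_1<t_2<T$ with $\ker\Psi_{t_1}=\ker\Psi_{t_2}$. This space is invariant under $S(t)$ for $t\le t_2-t_1$, and so for all $t$. If it were nonzero, it would contain an eigenvector with zero output. That eigenvector solves a linear differential equation with $z(\xi_0)=0$, where $\xi_0$ is as in Lemma IV.2, so it vanishes. Thus $\Psi_T$ is injective for every $T>T_0$.

If $\|S(T')x_0\|\lesssim\|\Psi_Tx_0\|$ failed, we could choose the sequence above with $\|S(T')x_j^0\|=1$. But $x_\infty=0$, which contradicts (14). This proves (5).

**Step 3. The lower bound.**

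Assume (H′) and $0<T<T_c$. Choose $v=(v_0,v_1)$ and $t_0$ as follows.

- If $T<|\tau_{i,\iota}|$ for some $(i,\iota)$, take $0\ne v_\iota\in\operatorname{ran}\Pi_i(\iota)$ and $v_{1-\iota}=0$. Choose $t_0$ so that $[0,T]$ lies strictly between $t_0$ and $t_0+\tau_{i,\iota}$.
- Otherwise, take $v\in\mathcal N_c$ with $\tau^+(v)-\tau^-(v)>T$, and $t_0\in(T-\tau^+(v),-\tau^-(v))\subset(0,T)$.

Call the $i$-characteristic through $(t_0,\iota)$ *active* if $\Pi_i(\iota)v_\iota\ne0$. No active characteristic meets $[0,T]\times[a,b]$. At time $T$, at least one lies strictly between its end and $[a,b]$.

Let $\chi$ be smooth, supported close to $t_0$, with $\chi(t_0)=1$. Let $h_j^\iota$ solve (12) on $\mathbb R\times[0,1]$ with $g=0$ and
$$h_j^\iota(t,\iota)=\chi(t)e^{\mathrm ijt}v_\iota .$$
It is obtained by Fourier transformation in $t$, since $|\partial_\xi\langle M\hat h,\hat h\rangle|\lesssim|\hat h|^2$ uniformly in the frequency. These solutions are bounded in $L^\infty_\xi L^2_t$ and weakly null.

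Put $\check h_j=(1-\psi)h_j^0+\psi h_j^1$. In case (B), $\psi=1$. In case (D), $\psi$ is smooth and equals $0$ on $[0,a]$ and $1$ on $[b,1]$. By Lemma A.2, on a neighbourhood $I$ of $[0,T]$, the functions $\check h_j$ satisfy (13) and solve (12) with sources tending to zero in $L^2$. Their boundary values tend to zero in $L^2$ near $T$.

We use the energy identity of (12),
$$\frac d{dt}\langle Mh,h\rangle=[\mathbf h,\mathbf h]_c+2\operatorname{Re}\langle V_{11}h+g,h\rangle .\tag{15}$$
It shows that $\check h_j(t)$ is bounded in $L^2$. As $M\check h_j$ is equicontinuous with values in $H^{-1}$, we get $\check h_j(0)\rightharpoonup0$.

Moreover $\check h_j(T)\not\to0$. Otherwise (15) would give $\check h_j\to0$ in $L^2$ on a strip around $t=T$, and so, along a subsequence, on almost every slice $\xi=\text{const}$ of that strip. Lemma A.2 would carry this along an active characteristic to $(t_0,\iota)$, which is impossible.

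Now take classical solutions $x_j$ for $A_0$ with $x_j(0)-(\check h_j(0),0)\to0$, and put $d_j=h_j-\check h_j$. By Lemma V.1, $d_j$ solves (12) with sources tending to zero in $L^1(0,T;L^2)$. By Lemmas IV.1 and V.1, its boundary values are $\beta_j+o(1)$ in $L^2(0,T)$, with $\beta_j$ bounded and valued in $(\mathcal W_0)_c$.

Since $[\cdot,\cdot]_c\le0$ on this space, (15) and Gronwall's inequality give
$$\sup_{t\le T}\|d_j(t)\|\to0,\qquad\int_0^T[\beta_j,\beta_j]_c\,dt\to0 .$$
Thus $x_j(T)\not\to0$.

In case (D) the outputs tend to zero, by (13) for $\check h_j$ and because $d_j,p_j\to0$. In case (B), $\mathcal N_c$ is contained in and orthogonal to $(\mathcal W_0)_c$, so $\int[\mathbf h_j,\mathbf h_j]_c\to0$. Then (3), (7) and Lemma IV.1 give
$$\int_0^T|y_j|^2=-\int_0^T\big([\mathbf h_j,\mathbf h_j]_c+2\operatorname{Re}\{\mathbf q_j,\mathbf p_j\}\big)\to0 .$$
So (5) fails in both cases. ∎

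## VI. The case of a general boundary configuration

Fix $P_1,\mathcal B,W_B,W_C$ as in Section II, without assuming (B). We let $\mathcal H,P_0,R$ range over all coefficients of Section II that satisfy (H).

**Theorem VI.1.** *For boundary control, the following are equivalent.*

1. *The lossless system (1) is approximately controllable for all coefficients.*
2. *The closed system (2) is approximately controllable for all coefficients.*
3. *The closed system (2) is null controllable in some time, for all coefficients.*
4. *One end is fully actuated, that is, $\mathcal B$ contains $\mathbb C^n\times\{0\}$ or $\{0\}\times\mathbb C^n$.*

*Proof.* As before, we work with the dual observability problems.

Assume 4). Then 2) and 3) follow from Theorem III.1, after a reflection if necessary. On its unobservable subspace, the semigroup of (1) is isometric and its generator has compact resolvent. That generator is therefore skew-adjoint. If the subspace were nonzero, it would contain an eigenvector. This eigenvector has zero Cauchy data at one end, which is impossible. So 1) holds.

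Assume that 4) fails. Then $\mathcal N$ contains a pair $(e^0,e^1)$ with both entries nonzero, and $\langle P_1e^0,e^0\rangle=\langle P_1e^1,e^1\rangle$. It suffices to find coefficients and a solution of
$$P_1e'+P_0e=\Lambda e,\qquad\gamma e=(e^0,e^1),$$
once for $\Lambda=\mathrm iI$ with $\mathcal H=I$, and once for $\Lambda=\operatorname{diag}(-\mathcal H^{-1},R^{-1})$. These are unobservable eigenvectors of (1) and (2).

Suppose $e_1\ne0$ and $\operatorname{Re}\langle w,e\rangle=0$, and put $v=(e_1,0)/|e_1|^2$. Then
$$P_0=wv^*-vw^*+(w^*e)\,vv^*\tag{16}$$
is skew-Hermitian, has zero lower right block, and satisfies $P_0e=w$.

Near each end, take $\mathcal H=I$ and $R=I$, and solve inwards with $P_0=0$. The component $e_1$ cannot vanish on an interval. At a point where $e_1\ne0$, formula (16) lets us prescribe $e'$ freely in a real affine hyperplane. So with piecewise constant $P_0$ we reach, within length $1/4$, the connected open set
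$$O=\{e:G^*e_1\ne0,\ e_2\ne0\}.$$
It remains to join the two points obtained.

For (1), they have the same value of $\langle P_1e,e\rangle$. The corresponding level set in $\{G^*e_1\ne0\}$ is connected, being an affine bundle over a connected base. Join the points by a smooth path in it, and use (16) with $w=\mathrm ie-P_1e'$.

For (2), join them by any smooth path in $O$. Along it put
$$\mathcal H=\nu^{-1}I,\qquad R^{-1}=\frac{\operatorname{Re}\langle P_1e',e\rangle+\nu|e_1|^2}{|e_2|^2}\,I ,$$
with the constant $\nu>0$ so large that $R$ is positive. Then (16) applies to $w=\Lambda e-P_1e'$. The piecewise constant scalar $\mathcal H$ satisfies (H). ∎

**Remark VI.2.** For systems of strings it is enough to vary $R$. Let $F=0$, $G=I$, $P_0=0$ and $\mathcal H=I$, and let $\mathcal B$ have a real basis. If 4) fails, the pair $(e^0,e^1)$ can be chosen real. The eigenvalue $-1$ leads to $e_2''=-R^{-1}e_2$, with prescribed Cauchy data at both ends.

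Choose a real orthonormal basis in which every coordinate has nonzero Cauchy data at both ends, and take $R$ diagonal. For each coordinate, a large constant frequency near the ends produces zeros with positive slopes $c_0$ and $c_1$. Join them by one quarter wave of frequency $\nu c_0$ and three of frequency $\nu c_1$, choosing $\nu$ to fit the distance. In this class, therefore, all closures are controllable exactly when one end is fully actuated.

## VII. Examples

**Example VII.1.** Consider the thermoelastic rod
$$\rho w_{tt}=(Yw_\xi-\beta\vartheta)_\xi,\qquad c\,\vartheta_t=(R\vartheta_\xi)_\xi-\beta w_{t\xi},$$
with constant real $\beta$. We impose $w_t(1)=\vartheta(1)=0$ and use a mechanical and a thermal input at $\xi=0$. For $x=(\rho w_t,w_\xi,c\vartheta)$ we have $\mathcal H=\operatorname{diag}(1/\rho,Y,1/c)$ and
$$F=\begin{bmatrix}0&1&-\beta\\1&0&0\\-\beta&0&0\end{bmatrix},\qquad G=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$
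The eigenvalues of $\Sigma^{-1}M$ are $\pm\sqrt{\rho/Y}$.

Let $\rho,Y,c,R$ be bounded and uniformly positive, with $\rho,Y$ of bounded variation and $c,R$ merely measurable. The rod is then null controllable for
$$T>2\int_0^1\sqrt{\rho/Y}\,d\xi .$$
If $\rho$ and $Y$ are Lipschitz, it is not null controllable in any time below this threshold.

**Example VII.2.** Take case (D) with periodic boundary conditions. Assume (H), (H′) and $M(0)=M(1)$. Then $\mathcal N_c$ is the diagonal, and
$$T_c=\max_i\int_{[0,1]\setminus[a,b]}|\sigma_i|\,d\xi .$$
For constant coefficients this is the time found in [11], where non-Hermitian diffusion matrices are also allowed. In our class the formula persists for variable speeds and measurable diffusion.

## VIII. Conclusion and perspectives

Under (H), with one end or one subinterval fully actuated, no measurable resistance destroys null or approximate controllability. Under (H′), the minimal null control time is determined by the lossless core alone. For boundary control, a fully actuated end is exactly what makes controllability independent of the coefficients, both with and without dissipation.

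The proofs do not cover absorbing uncontrolled ends, or fewer inputs for fixed coefficients. The latter case includes networks controlled only at their leaves. Proposition IV.3 does not involve the space dimension, so it is natural to ask which multidimensional closed systems satisfy its hypotheses.

## Appendix: Estimates for the core

Solutions of (12) are taken in $C^1_tL^2\cap C_tH^1$.

**Lemma A.1.** *Let $M$ have bounded variation.*

1. *A solution of (12) on $[t_0,t_1]$ satisfies*
$$\sup_\xi\int_{t_0}^{t_1}|h(t,\xi)|^2dt\lesssim\sup_t\|h(t)\|^2+\|g\|_{L^2}^2 .$$

2. *For $\eta\le\xi$, put $J_\xi=\big(t_0+\int_\eta^\xi\sigma_-,\ t_1-\int_\eta^\xi\sigma_+\big)$. Then, uniformly in $\eta$ and $\xi$,*
$$\int_{J_\xi}|h(t,\xi)|^2dt\lesssim\int_{t_0}^{t_1}|h(t,\eta)|^2dt+\|g\|_{L^2}^2 .$$
*For $\xi\le\eta$ the same holds with $\int_\xi^\eta\sigma_\mp$ in place of $\int_\eta^\xi\sigma_\pm$.*

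3. *Let $h\in H^1$ satisfy $\lambda Mh-\Sigma h'=g$, with $s=-\operatorname{Re}\lambda\ge1$. Suppose that $\mathbf h-\beta$ lies in a subspace on which $[\cdot,\cdot]_c\ge0$. Then, uniformly in $\lambda$,*
$$s\|h\|^2+\|h\|_\infty^2\lesssim s^{-1}\|g\|^2+|\beta|^2 .$$

*Proof.* Let $\Xi\ge0$ be an absolutely continuous matrix function with $\operatorname{tr}(M\Xi')\le c\operatorname{tr}\Xi+\psi$, where $\psi\ge0$. We have
$$d\operatorname{tr}(M\Xi)=\operatorname{tr}(\Xi\,dM)+\operatorname{tr}(M\Xi')\,d\xi .$$
Gronwall's inequality for the measure $|dM|+d\xi$ gives
$$\operatorname{tr}\Xi(\xi)\lesssim\operatorname{tr}\Xi(\eta)+\|\psi\|_{L^1},\qquad\eta\le\xi.\tag{17}$$
If the hypothesis holds for $|\operatorname{tr}(M\Xi')|$, then (17) holds in both directions.

For a solution of (12),
$$2\operatorname{Re}\langle M\partial_\xi h,h\rangle=\partial_t\langle M\Sigma^{-1}Mh,h\rangle+O(|h|^2+|g|^2).$$
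For 1), apply (17) to $\Xi=\int_{t_0}^{t_1}hh^*dt$ and average over $\eta$. For 2), apply it to $\Xi=\int_{J_\xi}hh^*dt$. The terms at the moving endpoints are nonpositive, because $-\sigma_-M\le M\Sigma^{-1}M\le\sigma_+M$.

For 3), take $\Xi=hh^*$. Since $M\Sigma^{-1}M$ is Hermitian, $\operatorname{Im}\lambda$ drops out, and (17) gives
$$\|h\|_\infty^2\lesssim s\|h\|^2+\|g\|\,\|h\| .$$
Testing the equation with $h$ and using the boundary condition gives
$$s\|h\|^2\lesssim\|g\|\,\|h\|+|\beta|\,(\|h\|_\infty+|\beta|).$$
Young's inequality completes the proof. ∎

**Lemma A.2.** *Assume (H′). Let $h_j$ solve (12) on $I\times[0,1]$, with $I$ open and $g_j\to0$ in $L^2$. Suppose that $h_j$ is weakly null and bounded in $L^\infty_\xi L^2_t$. Call $(t,\xi)$ $i$-quiet if $\Pi_i(\xi)h_j(\cdot,\xi)\to0$ in $L^2$ near $t$. If one point of a compact segment of an $i$-characteristic in $I\times[0,1]$ is $i$-quiet, then all its points are.*

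*Proof.* Suppress the index $j$ and put $w_i=\Pi_ih$. Then
$$\partial_\xi w_i-\partial_t(\sigma_iw_i)=B_ih-\Pi_i\Sigma^{-1}g,\qquad B_i\in L^\infty(0,1).$$
The div–curl lemma gives $(\sigma_i-\sigma_l)w_lw_i^*\to0$ in distributions.

Let $\phi=\chi(t+\int_0^\xi\sigma_i)^2$, where the smooth function $\chi$ localizes to a thin tube around the segment. For $l\neq i$, the functions $\int\phi\,w_lw_i^*\,dt$ are bounded in $L^\infty$ on the $\xi$-range of the segment. They therefore tend to zero weak-$*$.

Put $\Phi_j(\xi)=\int\phi|w_i|^2dt$. Since $\phi$ is constant along $i$-characteristics,
$$\Phi_j'=2\operatorname{Re}\int\phi\,\langle B_ih-\Pi_i\Sigma^{-1}g,w_i\rangle\,dt .$$
The primitives of the terms with $l\ne i$ are equicontinuous, so they tend to zero uniformly. Hence
$$|\Phi_j(\xi)-\Phi_j(\eta)|\le c\,\Big|\int_\eta^\xi\Phi_j\Big|+o(1),$$
uniformly in $\xi$ and $\eta$. Gronwall's inequality gives the claim. ∎
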